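# Decisions and Counterfactual Explanations under Strategic Behavior: A 3/5-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

When people act on the counterfactual explanations they receive, the choice of explanations affects the utility of a decision policy. Tsirtsis and Gomez-Rodriguez showed that jointly choosing a policy and at most $k$ explanations is an NP-hard instance of non-monotone submodular maximization, and obtained a $1/e$-approximation. Later algorithms for general submodular functions raise this guarantee to $0.401$, and no polynomial-time algorithm of that kind can exceed $0.471$. In this paper, we give a randomized polynomial-time $3/5$-approximation for arbitrary costs, close to the limit of $1-1/e\approx0.632$ inherited from maximum coverage. We first round a linear program so that a feature value is less likely to become an explanation when its own population already has a much better one. We then show how to meet the budget despite the resulting correlations. Finally, we extend the guarantee to diversity constraints with any fixed number of groups. We prove that, already with two groups, it is NP-hard to achieve $1-1/e-\delta_0$ for an absolute constant $\delta_0>0$.

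## 1 Introduction

A lender that rejects an application can tell the applicant which changes would secure the loan. Such advice is known as a counterfactual explanation (Wachter et al., 2017; Ustun et al., 2019). An applicant who follows it may become a better borrower, so the lender has a stake in which advice is given.

Tsirtsis and Gomez-Rodriguez (2020) modeled this interaction as a game in which a decision maker commits to a policy and to at most $k$ explanations. For a fixed policy, they showed that the utility is monotone and submodular, which gives a $(1-1/e)$-approximation. When the policy is optimized as well, monotonicity fails. A feature value that serves as an explanation must be accepted, so the people who already have it lose their reason to improve. For this joint problem, they obtained a ratio of $1/e\approx0.368$ from the algorithm of Buchbinder et al. (2014).

To our knowledge, all later progress on the joint problem comes from general submodular maximization. The best such ratio is $0.401$, due to Buchbinder and Feldman (2024) and obtained deterministically by Chen et al. (2026). This route cannot go much further, since exceeding $8/17\approx0.471$ by any constant requires exponentially many value queries (Feldman and Kuhnle, 2026). Appendix A discusses further related work.

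**Our contributions.** We use the structure of the utility to pass this barrier. Our main result is a randomized polynomial-time $3/5$-approximation for the joint problem, with no assumption on the costs or the distributions (Theorem 7). Since ratios above $1-1/e$ are NP-hard, the interval containing the best achievable ratio shrinks from $[0.401,0.633]$ to $[0.6,0.633]$. The same guarantee holds when each of a fixed number of groups has its own budget (Theorem 8). In that setting, we also prove that the joint problem is strictly harder to approximate than the problem with a fixed policy (Theorem 9). Our results concern approximability. The exponent in the running time is very large, and we do not determine the exact threshold.

## 2 Problem Formulation

We use the model of Tsirtsis and Gomez-Rodriguez (2020). There are $m$ feature values, which we identify with $[m]=\{1,\dots,m\}$ and list in nonincreasing order of their outcome $P(y=1\mid i)$. A fraction $p_i$ of the population starts at $i$, and changing from $i$ to $j$ costs $c(i,j)\ge0$. Accepting an individual at $j$ earns the decision maker $P(y=1\mid j)-\gamma$, where $\gamma\in(0,1)$. All these quantities are given explicitly.

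The decision maker chooses acceptance probabilities $\pi:[m]\to[0,1]$ and a set of explanations $\mathcal A\subseteq\{j:\pi(j)=1\}$. Individuals with $\pi(i)=1$ keep their features. Any other individual is willing to adopt $j\in\mathcal A$ if $1-c(i,j)\ge\pi(i)$. She is shown the highest-outcome explanation that she is willing to adopt and moves there. If there is none, she stays. The utility $u(\pi,\mathcal A)$ is the expected earning after these moves.

The *joint problem* is to maximize $u(\pi,\mathcal A)$ subject to $|\mathcal A|\le k$. More generally, given a partition of $[m]$ into groups $\mathcal X_1,\dots,\mathcal X_\ell$ with integer budgets $d_1,\dots,d_\ell$, we call $\mathcal A$ *feasible* if $|\mathcal A\cap\mathcal X_g|\le d_g$ for all $g$. The cardinality constraint is the case $\ell=1$. We write $\mathrm{OPT}$ for the optimal utility.

Let $w_i=\max\{0,P(y=1\mid i)-\gamma\}\in[0,1)$. We call $(i,j)$ an *arc* if $w_j>w_i$ and $c(i,j)\le1$. Every arc thus has $j<i$. Define

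$$
U_i(\mathcal A)=\begin{cases}w_i&\text{if }i\in\mathcal A,\\ \max\big(\{w_i\}\cup\{w_j:j\in\mathcal A,\ (i,j)\text{ is an arc}\}\big)&\text{otherwise,}\end{cases}
\qquad h(\mathcal A)=\sum_ip_iU_i(\mathcal A).
$$

The following proposition restates the characterization of optimal policies by Tsirtsis and Gomez-Rodriguez (proven for completeness in Appendix B.1).

**Proposition 1.** *Every pair $(\pi,\mathcal A)$ satisfies $u(\pi,\mathcal A)\le h(\mathcal A)$. Given any $\mathcal A\subseteq[m]$, one can find in polynomial time a set $\mathcal A'\subseteq\mathcal A$ and a deterministic policy $\pi$ with $u(\pi,\mathcal A')\ge h(\mathcal A)$.*

It therefore suffices to maximize $h$ over feasible sets.

## 3 Rounding a fractional set of counterfactual explanations

In this section, we find a random set of explanations that has high utility and nearly meets the budgets in expectation. We start from a linear program with a variable $x_i$ for each feature value and a variable $z_{ij}$ for each arc:

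$$
\begin{aligned}
\text{maximize}\quad&\sum_ip_i\Big(w_i+\sum_jz_{ij}(w_j-w_i)\Big)\\
\text{subject to}\quad&x_i\ge0,\qquad0\le z_{ij}\le x_j,\qquad x_i+\sum_jz_{ij}\le1,\qquad\sum_{i\in\mathcal X_g}x_i\le d_g.
\end{aligned}\tag{1}
$$

A feasible set $\mathcal A$ gives a solution of value $h(\mathcal A)$, in which $x$ indicates $\mathcal A$ and $z$ indicates the moves. We fix any solution with all $x_i<1$.

Independent rounding loses too much. If $x_i=x_j=z_{ij}=1/2$ and both values are selected independently with the same probability, the arc is used with probability at most $1/4$. We will instead select $i$ at a low rate $a$ when its population has found a good explanation, and at a high rate $b$ otherwise. The rates come from the following lemma (proven in Appendix B.2).

**Lemma 2.** *Let $\alpha=0.601$ and $\theta(x)=1-e^{-(1-x)}$. There are explicit step functions $a,b$ on $[0,1]$, with $1/2\le a\le b\le2$ and $b-a\le1.3$, such that at every $x$,*

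$$
\begin{aligned}
&\text{(R1)}\quad\theta e^{-ax}\ge\alpha(1-x),\\
&\text{(R2)}\quad\theta e^{-a}+(1-\theta)e^{-b}\le1/e,\\
&\text{(R3)}\quad\theta(1-e^{-ax})+(1-\theta)(1-e^{-bx})\le x,\\
&\text{(R4)}\quad\theta(e^{-ax}-e^{-bx})\le0.159,\\
&\text{(R5)}\quad(b-a)(1-x)\le0.95.
\end{aligned}
$$

Write $a_i,b_i,\theta_i$ for the values at $x_i$, and let $K=7/2$. The rounding takes thresholds $\zeta_1,\dots,\zeta_m\in[0,1]^2$ and a division of the arcs into *real* and *simulated* ones. Simulated arcs are needed only in Section 4.

> **Algorithm 1.** Draw independently an exponential variable $T_i$ of mean one and a uniform variable $\upsilon_i\in[0,1]$ for each $i$, and an exponential variable $T_{ij}$ of mean one for each simulated arc. Start with $\mathcal S=\emptyset$. For $i=1,\dots,m$:
>
> 1. Call a real arc $(i,j)$ *active* if $T_j<\beta_jz_{ij}$, and a simulated arc $(i,j)$ *active* if $T_{ij}<z_{ij}$.
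> 2. Let $V_i$ be the largest $w_j$ over active arcs $(i,j)$ with $w_j>Kw_i$, or $0$ if there is none. Call $i$ *protected* if $(V_i,\upsilon_i)\ge\zeta_i$ in lexicographic order.
> 3. Set $\beta_i=a_i$ if $i$ is protected and $\beta_i=b_i$ otherwise. Add $i$ to $\mathcal S$ if $T_i<\beta_ix_i$.

We call the thresholds *$\varepsilon$-calibrated* if each $i$ is protected with probability in $[(1-\varepsilon)\theta_i,\theta_i]$. Such thresholds can be found by sampling (Appendix B.7).

Two kinds of dependence arise among the explanations available to one population. First, they may all be protected at the same time. Condition (R2) and Hölder's inequality control this. Second, selecting one may change the rate of another. Step 2 allows this only when their values of $w$ differ by a factor greater than $K$. The next lemma shows that the resulting loss is recovered on integrating over all levels of utility (proven in Appendix B.3).

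**Lemma 3.** *Suppose the thresholds are $\varepsilon$-calibrated. Fix $i$, and let $H_t$ be the event that some arc $(i,j)$ with $w_j>t$ is active. There is a function $\Lambda:(0,\infty)\to[0,1-x_i]$ such that $\Pr(H_t)\ge1-e^{-\Lambda(t)}$ for all $t>0$, and*

$$
\int_{w_i}^\infty\big(1-e^{-\Lambda(t)}\big)\,dt\ \ge\ \frac{\theta_i}{1-x_i}\sum_jz_{ij}(w_j-w_i).
$$

Let $\widetilde U_i=w_i$ if $i\in\mathcal S$ or if $i$ has no active outgoing arc. Otherwise, let $\widetilde U_i$ be the largest $w_j$ over active arcs $(i,j)$. We obtain a guarantee for each feature value separately (proven in Appendix B.4).

**Proposition 4.** *If the thresholds are $\varepsilon$-calibrated, then for every $i$,*

$$
\Pr(i\in\mathcal S)\le(1+\varepsilon)x_i\qquad\text{and}\qquad\mathbb E\,\widetilde U_i\ge(1-\varepsilon)\,\alpha\Big(w_i+\sum_jz_{ij}(w_j-w_i)\Big).
$$

An active real arc $(i,j)$ has $j\in\mathcal S$, because $z_{ij}\le x_j$. When all arcs are real, we therefore have $U_i(\mathcal S)\ge\widetilde U_i$.

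## 4 Finding a near-optimal policy and counterfactual explanations

In this section, we enforce the budget exactly. We first record the limit on what can be achieved. It follows by applying the reduction of Tsirtsis and Gomez-Rodriguez to the hard instances of Feige (1998) (proven in Appendix B.5).

**Proposition 5.** *For every $\eta>0$, it is NP-hard to approximate the joint problem under a cardinality constraint within $1-1/e+\eta$.*

The size of $\mathcal S$ need not be concentrated, since a single explanation may protect a large part of the feature space. Our remedy is to publish a few influential explanations outright. A population that can reach one of them has no use for explanations of lower outcome, so its arcs to those can be simulated with independent randomness. The next proposition shows that a constant number of published explanations is enough (proven in Appendix B.6).

**Proposition 6.** *Let $\delta>0$, and let $\omega_1,\dots,\omega_m\in[0,\delta]$ satisfy $\sum_i\omega_ix_i\le\ell$. In polynomial time, one can choose the simulated arcs and a set $\mathcal F$ of at most $26\ell/\delta$ feature values, each with an incoming arc, such that:*

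1. *for every simulated arc $(i,j)$, there is an arc $(i,f)$ with $f\in\mathcal F$ and $w_f\ge w_j$;*
2. *for all fixed thresholds and every $G\subseteq[m]$, the variance of $\sum_{i\in\mathcal S\cap G}\omega_i$ is at most $80\ell\delta$.*

Publishing $\mathcal F$ forfeits the gains of the populations that start in $\mathcal F$. We make this loss small by enumerating the populations that gain most in an optimal solution. This gives our main result (proven in Appendix B.7).

**Theorem 7.** *There is a randomized polynomial-time algorithm that returns a deterministic policy $\pi$ and a set $\mathcal A$ of at most $k$ counterfactual explanations such that, with probability at least $1-e^{-m}$,*

$$
u(\pi,\mathcal A)\ \ge\ \tfrac35\,\mathrm{OPT}.
$$

## 5 Accounting for the diversity of the counterfactual explanations

To spread the explanations across, say, age groups, Tsirtsis and Gomez-Rodriguez proposed giving each group its own budget. Proposition 6 controls several budgets at once, so our guarantee carries over (proven in Appendix B.7).

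**Theorem 8.** *For every fixed number of groups $\ell$, the guarantee of Theorem 7 holds under the constraints $|\mathcal A\cap\mathcal X_g|\le d_g$ for $g\in[\ell]$.*

For the fixed policies they consider, the objective is monotone and submodular, so group budgets still permit a $(1-1/e)$-approximation (Calinescu et al., 2011). The following theorem shows that the joint problem is harder (proven in Appendix B.8).

**Theorem 9.** *There is an absolute constant $\delta_0>0$ such that it is NP-hard to approximate the joint problem with two groups within $1-1/e-\delta_0$. This holds even if the cost is a metric and the outcomes take only three values.*

The constant $\delta_0$ depends on the PCP theorem and is very small.

## 6 Conclusions

We have shown that a policy and its counterfactual explanations can be jointly optimized to within $3/5$ in polynomial time, which no algorithm relying only on submodularity can guarantee. We have also shown that, under group budgets, optimizing the policy makes the problem strictly harder to approximate.

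Three questions remain open. The first is whether $1-1/e$ is achievable under a single cardinality constraint, since the proof of Theorem 9 needs two separate budgets. The second is whether the enumeration can be avoided. Algorithm 1 needs only one linear program and sampling, but our way of enforcing the budget exactly is impractical. The third is whether a similar ratio holds for an unbounded number of groups or for general matroids.

## A Further related work

Much of the literature on strategic behavior lets individuals see the whole decision rule (Hardt et al., 2016; Kleinberg and Raghavan, 2019; Tsirtsis et al., 2024). In the model we study, each individual sees a single explanation.

The closest combinatorial problems also make each element choose between two roles. Chen et al. (2013) approximate spanning star forests by rounding a linear program independently and nonlinearly. Their problem is undirected and has no budget. Ageev et al. (2001) obtain a $1/2$-approximation for directed cuts with parts of prescribed size. Program (1) combines the exclusion constraint of such relaxations with the facility location relaxation of Cornuéjols et al. (1977).

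Several of our tools are standard. Calibrating a rounding procedure by simulating its earlier steps is common in stochastic matching (Adamczyk et al., 2015; Brubach et al., 2018). Partial enumeration is used for budgeted coverage by Khuller et al. (1999). Bounding martingale increments by the spread of a perturbation is a usual approach to dependent variables (see Kontorovich and Ramanan, 2008). Lemma 10 below is a two-sided version of the partition system construction of Feige (1998). To our knowledge, the two-rate rounding and its analysis, the use of simulated arcs, and the composition in Theorem 9 are new.

## B Proofs

### B.1 Proof of Proposition 1

An individual who stays at $i$ earns the decision maker at most $w_i$, and everyone who starts in $\mathcal A$ stays. An individual who moves to $j$ earns at most $w_j$ and has $c(i,j)\le1$, so either $w_j\le w_i$ or $(i,j)$ is an arc. In all cases she earns at most $U_i(\mathcal A)$.

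Conversely, let $\mathcal A'=\{j\in\mathcal A:w_j>0\}$. The removed values have no incoming arcs, so $h(\mathcal A')\ge h(\mathcal A)$. Set $\pi(i)=1$ if $i\in\mathcal A'$, or if $w_i>0$ and $i$ has no arc into $\mathcal A'$. Set $\pi(i)=0$ otherwise. An individual starting at $i$ then earns exactly $U_i(\mathcal A')$. ∎

### B.2 Proof of Lemma 2

Define $a,b$ by the table below. The last three columns contain direct evaluations at endpoints. The first of them is rounded down and the other two are rounded up. For comparison, $1/e>0.3678$.

| Interval | $a$ | $b$ | $\theta e^{-ax}/(1-x)$ at right end | Left side of (R2) at left end | Left side of (R3) at left end |
|---|---|---|---|---|---|
| $[0,0.085)$ | 1 | 1 | 0.6017 | exactly $1/e$ | 0 |
| $[0.085,0.13)$ | 0.810 | 1.380 | 0.6011 | 0.3675 | 0.0843 |
| $[0.13,0.16)$ | 0.730 | 1.565 | 0.6019 | 0.3677 | 0.1298 |
| $[0.16,0.19)$ | 0.690 | 1.655 | 0.6011 | 0.3676 | 0.1599 |
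| $[0.19,0.22)$ | 0.655 | 1.725 | 0.6011 | 0.3677 | 0.1893 |
| $[0.22,0.27)$ | 0.615 | 1.815 | 0.6011 | 0.3675 | 0.2195 |
| $[0.27,0.35)$ | 0.575 | 1.850 | 0.6012 | 0.3674 | 0.2640 |
| $[0.35,0.40)$ | 0.550 | 1.750 | 0.6034 | 0.3665 | 0.3228 |
| $[0.40,1]$ | 0.500 | 1.800 | 0.6065 (limit) | 0.3644 | 0.3635 |

We show that these evaluations suffice. Fix the constants $a,b$ of one row, and write $r=1-x$.

*(R1).* We have

$$
\frac{\theta e^{-ax}}{1-x}=e^{-1/2}\,e^{-(a-1/2)x}\,\frac{\sinh(r/2)}{r/2}.\tag{2}
$$

Since $a\ge1/2$, this decreases in $x$ on $[0,1)$. The right end is therefore the worst case.

*(R2).* The left side is nondecreasing in $\theta$, which decreases in $x$. The left end is the worst case.

*(R3).* For the first row, this is $1-e^{-x}\le x$. For the others, the right side minus the left side is

$$
f(x)=x-1+e^{-ax}-e^{(1-a)x-1}+e^{(1-b)x-1}.
$$

Here $f(0)=0$ and $f''(x)\ge e^{-ax}\big(a^2-(1-a)^2e^{x-1}\big)\ge0$ on $[0,1]$. Thus $f(x)/x$ is nondecreasing, and it suffices to check the left end.

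*(R4).* Expression (2) is at most its value $1-1/e$ at $x=0$. Using $1-e^{-v}\le v/(1+v/2)$ for $v\ge0$, we get

$$
\theta e^{-ax}\big(1-e^{-(b-a)x}\big)\le(1-1/e)\,\frac{1.3x(1-x)}{1+0.65x}\le\frac{1-1/e}{4}<0.159.
$$

The second inequality holds because $5.2x^2-4.55x+1$ has negative discriminant.

*(R5).* The largest value of $(b-a)(1-x)$ at a left end is $1.2\cdot0.78=0.936$. ∎

### B.3 Proof of Lemma 3

Each $j$ is protected with probability at most $\theta_j$, so (R2) gives $\mathbb E\,e^{-\beta_j}\le1/e$. Put $\beta_{ij}=\beta_j$ for a real arc and $\beta_{ij}=1$ for a simulated one. In both cases, $\mathbb E\,e^{-\beta_{ij}}\le1/e$. Let

$$
r=1-x_i,\qquad s(t)=\sum_{j:\,w_j>t}z_{ij}\le r,\qquad\Delta(t)=s(t)-s(Kt).
$$

Fix $t>0$. Condition on all the variables $\upsilon_l$, and on all $T_j$ and $T_{lj}$ with $w_j>Kt$. By induction on the index, this determines $\beta_l$ whenever $w_l>t$. Indeed, $\beta_l$ depends only on $\upsilon_l$ and on the activity of the arcs $(l,j)$ with $w_j>Kw_l>Kt$. The conditioning also determines $H_{Kt}$. The arcs $(i,j)$ with $t<w_j\le Kt$ use distinct exponential variables, on which we have not conditioned. Hence

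$$
1-\Pr(H_t)=\mathbb E\Big[\mathbb I(\text{not }H_{Kt})\prod_{j:\,t<w_j\le Kt}\big(e^{-\beta_{ij}}\big)^{z_{ij}}\Big]\le\big(1-\Pr(H_{Kt})\big)^{1-\Delta(t)}e^{-\Delta(t)}.\tag{3}
$$

The inequality is Hölder's, with weights $1-\Delta(t)$ and $z_{ij}$, which sum to one. If $\Delta(t)=1$, we simply drop the indicator.

Define $\Lambda(t)=0$ for $t\ge1$, and recursively

$$
\Lambda(t)=\Delta(t)+(1-\Delta(t))\,\Lambda(Kt).
$$

Induction over the intervals $[K^{-n-1},K^{-n})$ gives $0\le\Lambda\le s$ and, by (3), $1-\Pr(H_t)\le e^{-\Lambda(t)}$.

Let $D=s-\Lambda$ and $\psi=\Lambda(r-\Lambda)$. Both are nonnegative, bounded, and zero for $t\ge1$. Since $\Delta(t)\le r-s(Kt)\le r-\Lambda(Kt)$,

$$
D(t)=D(Kt)+\Delta(t)\Lambda(Kt)\le D(Kt)+\psi(Kt).
$$

All integrals below are over $(w_i,\infty)$. Integrating and substituting $t\mapsto Kt$ gives $\int D\le\frac1K\int(D+\psi)$, and so

$$
\int D\le\frac1{K-1}\int\psi=\frac25\int\psi.\tag{4}
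$$

Let $\phi(v)=(1-e^{-v})/v$, with $\phi(0)=1$. For $0<v\le1$, the inequality $\coth(v/2)\le2/v+v/6$ gives

$$
(\ln\phi)'(v)=-\frac12+\frac12\coth\frac v2-\frac1v\le-\frac12+\frac v{12}<-\frac25.
$$

Therefore $\phi(\Lambda)\ge\phi(r)\big(1+\frac25(r-\Lambda)\big)$. Multiplying by $\Lambda$, integrating and using (4), we obtain

$$
\int(1-e^{-\Lambda})\ge\phi(r)\int\Big(\Lambda+\frac25\psi\Big)\ge\phi(r)\int s.
$$

Finally, $\phi(r)=\theta_i/(1-x_i)$ and $\int s=\sum_jz_{ij}(w_j-w_i)$. ∎

### B.4 Proof of Proposition 4

The variable $T_i$ is independent of the pair formed by $\beta_i$ and the set of active arcs leaving $i$. By (R3) and calibration,

$$
\Pr(i\in\mathcal S)\le x_i+\varepsilon\theta_i\big(e^{-a_ix_i}-e^{-b_ix_i}\big)\le x_i+1.3\,\varepsilon\theta_ix_i\le(1+\varepsilon)x_i.
$$

The same independence gives

$$
\mathbb E\,\widetilde U_i=w_i+\int_{w_i}^\infty\mathbb E\big[e^{-\beta_ix_i}\,\mathbb I(H_t)\big]\,dt.
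$$

Take $\Lambda$ from Lemma 3, and note that $1-e^{-\Lambda(t)}\le\theta_i$. We distinguish two cases.

1. If $t\ge Kw_i$, then $H_t=\{V_i>t\}$. This event and the event that $i$ is protected are both upper sets in the total order on $(V_i,\upsilon_i)$, so one contains the other. Their intersection thus has probability at least $(1-\varepsilon)(1-e^{-\Lambda(t)})$. The integrand is at least $(1-\varepsilon)e^{-a_ix_i}(1-e^{-\Lambda(t)})$.
2. If $w_i<t<Kw_i$, the integrand is at least $e^{-b_ix_i}(1-e^{-\Lambda(t)})$. By (R4), this is at least $e^{-a_ix_i}(1-e^{-\Lambda(t)})-0.159$.

The second range has length $2.5w_i$. By Lemma 3,

$$
\mathbb E\,\widetilde U_i\ge(1-2.5\cdot0.159)\,w_i+(1-\varepsilon)\frac{\theta_ie^{-a_ix_i}}{1-x_i}\sum_jz_{ij}(w_j-w_i).
$$

The claim follows from $1-2.5\cdot0.159=0.6025\ge\alpha$ and (R1). ∎

### B.5 Proof of Proposition 5

Feige (1998) proved that, for every $\eta>0$, it is NP-hard to approximate within $1-1/e+\eta$ the largest number of elements covered by $k$ sets from a given family. Take $\gamma=1/2$. Create a feature value of mass zero and outcome $1$ for each set, and feature values of equal mass and outcome $1/2$ for the elements. Let the cost be $3/4$ between an element and a set containing it, and $3/2$ between other distinct values. Selecting an element never increases $h$. For a collection of sets, $h$ is half the fraction of elements covered. The claim follows from Proposition 1. ∎

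### B.6 Proof of Proposition 6

**Choosing $\mathcal F$.** For $j=m,m-1,\dots,1$, define

$$
M_j=\omega_jx_j+\sum_{i>j}z_{ij}J_i,\qquad J_j=(b_j-a_j)M_j,\tag{5}
$$

where $z_{ij}=0$ if $(i,j)$ is not an arc. By (R5),

$$
\sum_jM_j\le\ell+\sum_i(1-x_i)J_i\le\ell+0.95\sum_iM_i.
$$

Hence $\sum_jM_j\le20\ell$ and $\sum_jJ_j\le26\ell$.

Start with all feature values unmarked, and scan $j=1,\dots,m$. If the sum of $J_i$ over the unmarked $i$ with an arc to $j$ exceeds $\delta$, add $j$ to $\mathcal F$ and mark all these $i$. Declare an arc $(i,j)$ simulated if $i$ is marked by the end of step $j$.

Each value is marked at most once, so $|\mathcal F|\le26\ell/\delta$. If $(i,j)$ is simulated, then $i$ was marked at some step $f\le j$, which proves part 1. Moreover, for every $j$,

$$
\sum_{i:\,(i,j)\text{ real}}J_i\le\delta.\tag{6}
$$

**Bounding the variance.** Let $Y=\sum_{i\in\mathcal S\cap G}\omega_i$. The *variables of step $j$* are $T_j$, $\upsilon_j$ and the $T_{jl}$. Let $\mathcal G_j$ be the $\sigma$-field generated by the variables of steps $1,\dots,j$.

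Fix $j$, and consider a second run in which $T_j$ is replaced by $\infty$ and all other variables are unchanged. Mark its quantities by primes. In that run, $j$ is not selected and no real arc into $j$ is active, so $Y'$ does not depend on the variables of step $j$. With $Z_j=\mathbb E[Y-Y'\mid\mathcal G_j]$, we therefore have

$$
\mathbb E[Y\mid\mathcal G_j]-\mathbb E[Y\mid\mathcal G_{j-1}]=Z_j-\mathbb E[Z_j\mid\mathcal G_{j-1}].
$$

Orthogonality of martingale increments gives $\operatorname{Var}Y\le\sum_j\mathbb EZ_j^2$.

For $i>j$, let $\rho_i=\Pr(\beta_i\ne\beta_i'\mid\mathcal G_j)$, and let $I_i$ indicate that $(i,j)$ is an active real arc in the first run. For $l>j$, the variable $T_l$ is independent of $(\mathcal G_j,\beta_l,\beta_l')$ and has density at most one. Thus, for any $v\ge0$, the tests $T_l<\beta_lv$ and $T_l<\beta_l'v$ disagree with conditional probability at most $(b_l-a_l)v\rho_l$. The rates $\beta_i$ and $\beta_i'$ can differ only if some real arc leaving $i$ is active in exactly one run. Hence

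$$
\rho_i\le I_i+\sum_{j<l<i}(b_l-a_l)z_{il}\rho_l.
$$

Multiplying by $J_i$, summing over $i>j$ and using (5) gives

$$
\sum_{i>j}J_i\rho_i\le\sum_{i>j}J_iI_i+\sum_{l>j}\rho_l\big(J_l-(b_l-a_l)\omega_lx_l\big).
$$

That is, $\sum_{l>j}(b_l-a_l)\omega_lx_l\rho_l\le\sum_{i>j}J_iI_i$. Applying the disagreement bound with $v=x_l$, we conclude that

$$
|Z_j|\le\omega_j\,\mathbb I(j\in\mathcal S)+\sum_{i>j}J_iI_i.
$$

The right side is at most $2\delta$ by (6). Its mean is at most $2M_j$, because $\beta_j\le2$. Therefore $\operatorname{Var}Y\le4\delta\sum_jM_j\le80\ell\delta$. ∎

### B.7 Proof of Theorems 7 and 8

Theorem 7 is the case $\ell=1$ of Theorem 8. Set

$$
\varepsilon=10^{-4},\qquad\delta=\frac{\varepsilon^3}{240\ell^2},\qquad L=\Big\lceil\frac{26\ell}{\delta\varepsilon}\Big\rceil,\qquad k_0=\frac{2L}{\varepsilon}.
$$

Call a group *large* if $d_g>k_0$, and *small* otherwise.

**Enumeration.** Fix an optimal set $\mathcal O$, and call $\Gamma_i=p_i(U_i(\mathcal O)-w_i)$ the *gain* of $i$. We define three objects.

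- $\mathcal D$ consists of the $L$ values with the largest positive gains, or of all values with positive gain if there are fewer. It is disjoint from $\mathcal O$. Let $\Gamma=\sum_{i\in\mathcal D}\Gamma_i$.
- $\tau$ is the largest gain outside $\mathcal D$. Thus $L\tau\le\mathrm{OPT}$.
- $\mathcal C\subseteq\mathcal O$ consists of one explanation attaining $U_i(\mathcal O)$ for each $i\in\mathcal D$, together with all members of $\mathcal O$ in small groups.

We have $|\mathcal D|\le L$ and $|\mathcal C|\le L+\ell k_0$, and $\tau$ takes one of at most $m^2+1$ values. For fixed $\ell$, there are thus polynomially many candidates for $(\mathcal D,\mathcal C,\tau)$. The algorithm runs the trial below $2000m$ times for each candidate and keeps the best output. Every trial returns a feasible set, so it suffices to analyze the correct candidate.

**One trial.** Call $j$ *eligible* if $j\notin\mathcal D$ and $j$ belongs to $\mathcal C$ or to a large group. Retain an arc $(i,j)$ exactly when $j$ is eligible, $i\notin\mathcal C\cup\mathcal D$ and $p_i(w_j-w_i)\le\tau$. The proofs of Propositions 4 and 6 apply unchanged to the retained arcs. The function $h$ still refers to all arcs.

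1. Solve (1) on the retained arcs, with $x_j=0$ for ineligible $j$. Multiply the solution by $1-3\varepsilon$.
2. Apply Proposition 6 with $\omega_i=1/d_g$ for $i$ in a large group $\mathcal X_g$, and $\omega_i=0$ otherwise. Its hypotheses hold because $1/k_0\le\delta$.
3. Calibrate the thresholds and run Algorithm 1.
4. Let $\mathcal B=\mathcal S\cup\mathcal F\cup\mathcal C$. Return $\mathcal B$ if it is feasible, and $\emptyset$ otherwise.

**Calibration.** The law of $(V_i,\upsilon_i)$ has no atoms and depends only on the thresholds $\zeta_1,\dots,\zeta_{i-1}$. With these fixed, draw $N$ independent samples of it, and let $\zeta_i$ be the $\lceil(1-\varepsilon/2)\theta_iN\rceil$-th largest. Because of the scaling, $\theta_i\ge1-e^{-3\varepsilon}\ge\varepsilon$. By Hoeffding's inequality, $N=O(\varepsilon^{-4}\log(m/\varepsilon))$ samples put the protection probability within $\varepsilon^2/2$ of $(1-\varepsilon/2)\theta_i$, except with probability $\varepsilon/m$. The thresholds are therefore $\varepsilon$-calibrated with probability at least $1-\varepsilon$. Fix such thresholds. The final run uses fresh randomness.

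**Utility.** All members of $\mathcal O$ are eligible, and every move under $\mathcal O$ that starts outside $\mathcal D$ uses a retained arc. The program in step 1 thus has value at least $\mathrm{OPT}-\Gamma$ before scaling. All members of $\mathcal B$ are eligible. We compare $U_i(\mathcal B)$ with $\widetilde U_i$.

- If $i\in\mathcal D$, then $\widetilde U_i=w_i$. Also $i\notin\mathcal B$ and its explanation lies in $\mathcal C$, so $p_iU_i(\mathcal B)\ge p_i\widetilde U_i+\Gamma_i$.
- If $i\in\mathcal S\cup\mathcal C$, then $U_i(\mathcal B)=w_i=\widetilde U_i$.
- If $i\in\mathcal F$, then $p_iU_i(\mathcal B)=p_iw_i\ge p_i\widetilde U_i-\tau$.
- Otherwise $i\notin\mathcal B$. Each active real arc leads into $\mathcal S$, and each simulated arc is dominated by an arc into $\mathcal F$. Hence $U_i(\mathcal B)\ge\widetilde U_i$.

Since $|\mathcal F|\tau\le\varepsilon L\tau\le\varepsilon\,\mathrm{OPT}$, Proposition 4 gives

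$$
\mathbb E\,h(\mathcal B)\ge(1-4\varepsilon)\alpha(\mathrm{OPT}-\Gamma)+\Gamma-\varepsilon\,\mathrm{OPT}\ge(\alpha-4\varepsilon)\,\mathrm{OPT}.\tag{7}
$$

**Feasibility.** On small groups, $\mathcal B$ agrees with $\mathcal O$, so we may assume that a large group exists. For each large group, let $Y_g=|\mathcal S\cap\mathcal X_g|/d_g$, and put $X=\max_g(Y_g-\mathbb EY_g)$. We have $\mathbb EY_g\le(1+\varepsilon)(1-3\varepsilon)\le1-2\varepsilon$. Moreover, $\mathcal F\cup\mathcal C$ has at most $2L\le\varepsilon d_g$ members in the group. Thus

$$
|\mathcal B\cap\mathcal X_g|\le(1-\varepsilon+X)\,d_g.
$$

If $\mathcal B$ is infeasible, then $X>\varepsilon$, and $\mathcal B$ is a union of at most $2+X\le3X^2/\varepsilon^2$ feasible sets. The function $h$ is subadditive, because $U_i(\mathcal A\cup\mathcal A')\le\max\{U_i(\mathcal A),U_i(\mathcal A')\}$. By Proposition 6,

$$
\mathbb E\big[h(\mathcal B)\,\mathbb I(\mathcal B\text{ infeasible})\big]\le\frac{3\,\mathrm{OPT}}{\varepsilon^2}\sum_{g\text{ large}}\operatorname{Var}Y_g\le\frac{240\ell^2\delta}{\varepsilon^2}\,\mathrm{OPT}=\varepsilon\,\mathrm{OPT}.\tag{8}
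$$

**Conclusion.** Combining (7), (8) and the probability of calibration, the output of a trial has expected value at least $(\alpha-6\varepsilon)\mathrm{OPT}=0.6004\,\mathrm{OPT}$. Its value never exceeds $\mathrm{OPT}$, so it reaches $0.6\,\mathrm{OPT}$ with probability at least $10^{-3}$.

The continuous variables enter only through polynomially many comparisons. Sampling them with polynomially many bits changes the outcome of a trial with probability less than $10^{-4}$. Hence all $2000m$ trials fail with probability at most $e^{-m}$. Proposition 1 converts the best set into a policy and its explanations. ∎

### B.8 Proof of Theorem 9

The auxiliary notation in this subsection is independent of the preceding proofs. We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998), in the regular form that follows from Feige (1998).

> For every integer $M\ge2$, there are an integer $R$ and a polynomial-time map from 3CNF formulas to biregular bipartite graphs on vertex sets $(U,V)$, with a function $f_{uv}:[R]\to[R]$ on each edge. A labeling of the vertices by $[R]$ satisfies the edge $uv$ if $f_{uv}$ sends the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $M^{-3}$ of the edges.

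Members of lists are counted with multiplicity, and all random choices are uniform.

**Lemma 10.** *For every $\eta\in(0,1)$, there are an integer $R\ge1000$ and a polynomial-time map from 3CNF formulas to the following data: an integer $n$, a set $Q$ of size $Rn$, a set of contexts, and two lists $\mathcal L_1(\xi),\mathcal L_2(\xi)$ of subsets of $Q$ for each context $\xi$. All lists have the same length, and the following hold.*

1. *If the formula is satisfiable, there are $O\subseteq Q$ of size $n$ and sides $s(\xi)\in\{1,2\}$ such that $O$ meets every member of $\mathcal L_{s(\xi)}(\xi)$, for every $\xi$.*
2. *Otherwise, for every $B\subseteq Q$, there is a function $\nu_B\ge0$ on contexts with $\mathbb E_\xi\,\nu_B\le|B|/n$ such that, for $s=1,2$,*

$$
\mathbb E_\xi\Big|\Pr_{T\in\mathcal L_s(\xi)}(T\cap B=\emptyset)-e^{-\nu_B(\xi)/2}\Big|\le\eta\,(1+|B|/n).
$$

*Proof.* Let $L=\lceil2/\eta\rceil$ and $M=L^4$. Take the Label Cover instance for $M$, and set $Q=U\times[R]$ and $n=|U|$. Adding elements that appear in no list preserves both claims, so the requirement $R\ge1000$ can be met afterwards.

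A context is a pair $(v,\chi)$, with $v\in V$ and a coloring $\chi:[R]\to[2L]$. Split $[2L]$ into halves $I_1,I_2$. For every choice of neighbors $(u_t)_{t\in I_s}$ of $v$, the list $\mathcal L_s(v,\chi)$ contains the set

$$
\{(u_t,q):t\in I_s,\ q\in[R],\ \chi(f_{u_tv}(q))=t\}.
$$

For part 1, let $O$ consist of the vertices of $U$ paired with their labels in a satisfying labeling. Choose the half that contains the color of the label of $v$.

For part 2, let $B_u=\{q:(u,q)\in B\}$ and $\bar\nu=|B|/n$. Let $r_t(v,\chi)$ be the fraction of neighbors $u$ of $v$ with $t\in\chi(f_{uv}(B_u))$. The probability in the statement equals $\prod_{t\in I_s}(1-r_t)$. The mean $\bar r(v)=\mathbb E_\chi r_t$ does not depend on $t$. Set $\nu_B(v,\chi)=2L\bar r(v)$. A union bound and biregularity give $\mathbb E\,\nu_B\le\bar\nu$.

Disjoint sets of labels receive independent colors. For a random $v$ with independent random neighbors $u,u'$, it follows that

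$$
\mathbb E_v\operatorname{Var}_\chi r_t\le\Pr\big(f_{uv}(B_u)\cap f_{u'v}(B_{u'})\ne\emptyset\big).
$$

The probability that $|B_u|>M$ or $|B_{u'}|>M$ is at most $2\bar\nu/M$. Let $P$ be the probability that both sizes are at most $M$ and the two images intersect. Label each $u$ by a random member of $B_u$. Independently, label each $v$ by the image of a random member of $B_{u'}$, for a random neighbor $u'$. Use arbitrary labels when these sets are empty. This labeling satisfies a fraction at least $P/M^2$ of the edges in expectation, so $P\le1/M$. Therefore

$$
\mathbb E|r_t-\bar r|\le\sqrt{(1+2\bar\nu)/M}\le(1+\bar\nu)/L^2.
$$

Replacing each $r_t$ by $\bar r$ changes the product by at most $(1+\bar\nu)/L$ in mean absolute value. Finally, $|(1-\bar r)^L-e^{-L\bar r}|\le1/L$. The total error is at most $2(1+\bar\nu)/L\le\eta(1+\bar\nu)$. ∎

**The two set systems.** Apply Lemma 10 to the input formula with $\eta_0=10^{-7}$. Call the ground set $\Sigma$, and write $N=|\Sigma|=R_0n_0$. Set

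$$
\varepsilon=\frac1{2R_0},\qquad\lambda=3000\varepsilon,\qquad\eta=10^{-4}\varepsilon.
$$

These are absolute constants, and $n_0=2\varepsilon N$. Let $\mathcal W$ list the unions $T_1\cup T_2$, over all contexts $\xi$ and all $T_s\in\mathcal L_s(\xi)$. If the formula is satisfiable, some $\Sigma^*\subseteq\Sigma$ of size $n_0$ meets every member of $\mathcal W$. Otherwise, by part 2 and Jensen's inequality, every $B\subseteq\Sigma$ with $|B|\le\mu n_0$ satisfies

$$
\Pr_{W\in\mathcal W}(W\cap B\ne\emptyset)\le1-e^{-\mu}+2\eta_0(1+\mu).\tag{9}
$$

Now apply Lemma 10 to the same formula with $\eta$. From here on, $Q$, $n$, $\xi$ and $\mathcal L_s$ refer to this second system.

**The instance.** A *block* is a tuple $\mathsf b=(\xi,\kappa,s,T,T')$, with $\kappa\in[3N]$, $s\in\{1,2\}$, $T\in\mathcal L_s(\xi)$ and $T'\in\mathcal L_{3-s}(\xi)$. There are four kinds of feature values.

- *Top values* form disjoint copies of $Q$: one copy $Q^\kappa$ for each $\kappa\in[3N]$, and one copy $Q_\sigma$ for each $\sigma\in\Sigma$.
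- *Middle values* are the pairs $(\mathsf b,\sigma)$ with $\sigma\in\Sigma$. Such a value has arcs to the copy of $T$ in $Q^\kappa$ and to the copy of $T'$ in $Q_\sigma$.
- *Anchors* are the tuples $(\xi,\kappa,T_1,T_2)$ with $T_s\in\mathcal L_s(\xi)$. An anchor has arcs to the copy of $T_1\cup T_2$ in $Q^\kappa$.
- *Tests* are the triples $(\mathsf b_1,\mathsf b_2,W)$, where $W\in\mathcal W$ and the two blocks share $(\xi,\kappa)$ and have sides $1$ and $2$. A test has arcs to $(\mathsf b_s,\sigma)$ for $s=1,2$ and $\sigma\in W$.

The top values form the first group, with budget $n(4N-n_0)=nN(4-2\varepsilon)$. All other values form the second group, whose budget is $n_0/2$ times the number of blocks.

Call a value *served* by $\mathcal A$ if it lies outside $\mathcal A$ and has an arc into $\mathcal A$. Let $\mathrm{mid}$, $\mathrm{anc}$ and $\mathrm{test}$ be the served fractions of the last three kinds, and define

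$$
\mathrm{val}(\mathcal A)=\mathrm{mid}+\mathrm{anc}+\lambda\,\mathrm{test}.
$$

Take $\gamma=1/2$ and $\rho=\varepsilon/100$. Give the top values $w=1/2$, the middle values $w=\rho/2$, and all others $w=0$, with outcome $\gamma+w$. Give the four kinds total masses proportional to $0$, $1$, $1$ and $\lambda/\rho$, spread uniformly within each kind. Let the cost be $3/4$ between the endpoints of each listed arc, in both directions, and $3/2$ between other distinct values. This is a metric, and it induces exactly the listed arcs. Up to a fixed positive factor,

$$
h(\mathcal A)=\mathrm{val}(\mathcal A)+\rho\,(1-\mathrm{mid}).\tag{10}
$$

**Satisfiable formulas.** Select the copy of $O$ in every $Q^\kappa$, and in every $Q_\sigma$ with $\sigma\notin\Sigma^*$. Select $(\mathsf b,\sigma)$ whenever $\sigma\in\Sigma^*$ and the side of $\mathsf b$ is not $s(\xi)$. Both budgets are met, and all anchors and tests are served. A fraction $\varepsilon$ of the middle values is selected. Every other middle value is served, through $T$ if its side is $s(\xi)$ and through $T'$ otherwise. Hence $\mathrm{val}=v^*$, where

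$$
v^*=2+\lambda-\varepsilon<4.
$$

**Unsatisfiable formulas.** Fix a feasible $\mathcal A$. Choose $(\xi,\kappa,\sigma)$ at random, and put $\nu=\nu_{\mathcal A\cap Q^\kappa}(\xi)$ and $\nu'=\nu_{\mathcal A\cap Q_\sigma}(\xi)$. The first budget gives

$$
3\,\mathbb E\nu+\mathbb E\nu'\le4-2\varepsilon.
$$

It also shows that the error in part 2 of Lemma 10, averaged over $\kappa$ or over $\sigma$, is at most $5\eta$.

Given $(\xi,\kappa)$, choose blocks $\mathsf b_1,\mathsf b_2$ of sides $1,2$ independently. Let $\mu_s$ be the number of selected middle values in $\mathsf b_s$, divided by $n_0$. The second budget gives $\mathbb E(\mu_1+\mu_2)\le1$. Let $H_s$ indicate that $\mathcal A$ meets the copy in $Q^\kappa$ of the set $T$ of $\mathsf b_s$.

Write $1-e^{-t}=g(t)-\Psi(t)$, where $g(t)=1-2/e+t/e$ is the tangent at $t=1$. The function $\Psi$ is convex and nonnegative, and $\Psi(t)\ge\Psi(0.9)>10^{-3}$ for $t\le0.9$. By Lemma 10 and (9),

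$$
\begin{aligned}
\mathrm{anc}&\le\mathbb E\,g(\nu)-\mathbb E\,\Psi(\nu)+10\eta,\\
\mathrm{mid}&\le\mathbb E\,g\big((\nu+\nu')/2\big)-\varepsilon\,\mathbb E(\mu_1H_1+\mu_2H_2)+10\eta,\\
\mathrm{test}&\le1-1/e-\mathbb E\,\Psi(\mu_1+\mu_2)+4\eta_0.
\end{aligned}
$$

In the second line, the first and last terms bound the fraction of middle values with an arc into $\mathcal A$. We then subtract the selected values in blocks with $H_s=1$, which have such an arc but are not served. They form a fraction $2\varepsilon\mu_s$ of their block, and each side holds half of the blocks.

The two tangent terms sum to at most $2(1-1/e)-\varepsilon/e$. Therefore

$$
\mathrm{val}(\mathcal A)\le(1-1/e)v^*+(1-2/e)\varepsilon-\mathbb E\,\Phi+20\eta+4\lambda\eta_0,\tag{11}
$$

where

$$
\Phi(\xi,\kappa)=\Psi(\nu)+\mathbb E\big[\varepsilon(\mu_1H_1+\mu_2H_2)+\lambda\Psi(\mu_1+\mu_2)\ \big|\ \xi,\kappa\big]\ge0.
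$$

Call $(\xi,\kappa)$ *typical* if both probabilities $\Pr(H_s=1\mid\xi,\kappa)$ are within $0.02$ of $1-e^{-\nu/2}$. By Markov's inequality, a pair is atypical with probability at most $500\eta<0.01$. We claim that every typical pair has $\Phi\ge0.3\varepsilon$. Condition on such a pair.

1. If $\nu\le0.9$, then $\Phi\ge\Psi(\nu)>10^{-3}\ge\varepsilon$.
2. If $\nu>0.9$, then $\Pr(H_s=1)\ge1-e^{-0.45}-0.02>1/3$ for both sides. Let $\bar\mu=\sum_s\mathbb E[\mu_s\mid H_s=1]$. The blocks are independent, so $\bar\mu=\mathbb E[\mu_1+\mu_2\mid H_1=H_2=1]$. Jensen's inequality gives
$$
\Phi\ge\frac{\varepsilon\bar\mu}{3}+\frac{\lambda\Psi(\bar\mu)}{9}.
$$
If $\bar\mu\ge0.9$, the first term is at least $0.3\varepsilon$. Otherwise, the second is at least $\varepsilon/3$.

Thus $\mathbb E\,\Phi\ge0.297\varepsilon$. We also have $1-2/e<0.265$ and $20\eta+4\lambda\eta_0=0.0032\varepsilon$. Inequality (11) now gives

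$$
\mathrm{val}(\mathcal A)\le(1-1/e)v^*-0.02\varepsilon.
$$

In the scaling of (10), the optimum is at least $v^*$ for satisfiable formulas and at most $(1-1/e)v^*-0.01\varepsilon$ for unsatisfiable ones. Since $v^*<4$, an algorithm with ratio $1-1/e-\varepsilon/400$ would distinguish the two cases. This proves the theorem with $\delta_0=\varepsilon/400$. ∎
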